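# Exact Algorithms that Beat Enumeration for the Quadratic Minimum Spanning Tree Problem on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic minimum spanning tree problem can be solved by listing all $\tau$ spanning trees of the input graph. We prove that a fixed power of $\tau$ can always be saved. For an absolute constant $\varepsilon>0$, a Monte Carlo algorithm solves every instance in time $\tau^{1-\varepsilon}$, up to a factor polynomial in the input size. The same holds for the bases of any matroid given by a linear representation, but not for matroids given by an independence oracle. For large costs, the proof uses the recent subcubic algorithm of Alman and Vassilevska Williams for zero-weight triangles. The constant $\varepsilon$ is very small, and the algorithm needs exponential memory. We also reduce the problem, on every graph and for every fixed $k$, to one minimum-weight $k$-clique instance with $\tau^{4/k}$ vertices, up to a polynomial factor.

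**Keywords:** Quadratic 0-1 programming, Exact exponential algorithms, Spanning trees, Linear matroids

## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, that has $n$ vertices, $m$ edges and $\tau(G)$ spanning trees. Let $Q=(q_{ij})_{i,j\in E}$ be an integer matrix with entries of absolute value at most $W$. The quadratic minimum spanning tree problem (QMSTP) asks for a spanning tree $T$ that minimizes

$$q(T)=\sum_{i,j\in T}q_{ij}.$$

The problem is NP-hard [5]. Complete enumeration solves it with polynomial work per tree. We show that enumeration can be beaten by a fixed power of $\tau(G)$, for all graphs and all costs.

The natural setting for the proof is the *quadratic minimum base problem* (QMBP), in which $q$ is minimized over the bases of a matroid $M$ on $E$. We write $r$ for the rank of $M$ and $\beta=\beta(M)$ for its number of bases.

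### 1.1 Literature Review

Exact methods for QMSTP rely on branch-and-bound. Assad and Xu [5] used bounds of Gilmore-Lawler type. Pereira, Gendreau and da Cunha [18] obtained stronger bounds by assembling each tree from a precomputed list of subforests, and they observed that this list can be thinned without losing any tree. That idea is our starting point. Further linear and semidefinite bounds appear in [19, 14, 9]. To our knowledge, no algorithm for QMSTP was known to run in time $\tau(G)^{1-\varepsilon}$ on all graphs.

For unconstrained problems, Williams [21] beat enumeration by splitting the variables into three groups and applying fast matrix multiplication, as Nešetřil and Poljak [16] had done for cliques. This requires small costs. Alman and Vassilevska Williams [2] recently obtained a subcubic algorithm for weighted triangles, and progress on related clique problems continues [1].

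Independence in a linear matroid can be enforced by determinants at the price of a factor $2^{O(r)}$, as in the determinantal sieving of Eiben, Koana and Wahlström [11]. A routine combination of these tools handles complete graphs, but it fails on sparse ones. A cubic graph has fewer than $2.83^n$ spanning trees, while its sets of $n/3$ edges already form about $4.9^n$ pairs. The factor $2^{O(r)}$ makes matters worse.

We overcome this by applying the algebraic tools only in random neighborhoods of random bases. The general plan of sampling and then extending goes back to local search algorithms such as [12]. Bases are sampled by the algorithm of Anari, Liu, Oveis Gharan and Vinzant [3].

### 1.2 Outline of the Paper and Main Contributions

The notation $O^*$ hides factors polynomial in $m$ and $\log W$. A linear matroid is given by a matrix over a field, and a field operation counts as one step. Graphs can be represented over any fixed finite field. A randomized algorithm *solves* an instance in a given time if, with probability at least $2/3$, it returns an optimal solution within that time.

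**Theorem 1.** *There is an absolute constant $\varepsilon>0$ and a randomized algorithm that solves QMBP on every linear matroid in time $O^*(\beta^{1-\varepsilon})$. In particular, it solves QMSTP on every graph in time $O^*(\tau(G)^{1-\varepsilon})$.*

The proof uses [2] only to handle large costs. When $W$ is polynomial in $m$, Strassen's algorithm [20] suffices.

In Section 2, we develop the algebraic tools and prove the next bound. Here $\omega$ is the matrix multiplication exponent of the field.

**Theorem 2.** *For every $\eta>0$, a randomized algorithm solves QMBP on linear matroids in time $O^*(W\beta^{\omega/3+\eta}\,200^{r})$.*

In Section 3, we prove Theorem 1. The main new ingredient is a dichotomy. Either a few random elements, added to an optimal base, have a useful chance of creating many bases, or some base close to the optimum has many short fundamental circuits. Each outcome gives a neighborhood that can be searched faster than it can be listed.

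In Section 4, we show that the linear representation in Theorem 1 cannot be replaced by an oracle. We also give a black-box reduction, so that future clique algorithms apply to QMSTP. In the *minimum-weight $k$-clique problem*, one picks a vertex from each part of an edge-weighted complete $k$-partite graph so as to minimize the total weight.

**Theorem 3.** *For every fixed $k\ge2$, QMSTP on any graph reduces, in deterministic time $O^*(\tau(G)^{8/k})$, to one minimum-weight $k$-clique instance with parts of size $O(m^5\tau(G)^{4/k})$ and weights $O(m^2W)$.*

The treatment of large costs is deferred to Appendix A.

## 2 Algorithms Based on Three Partial Solutions

We write $r(X)$ for the rank of $X\subseteq E$ and $C(e,B)$ for the fundamental circuit of $e$ with respect to a base $B$. On a minor of $M$, the cost is again quadratic up to an additive constant, with entries $O(mW)$. In this section, loops have been deleted and coloops contracted.

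Repetition makes the error probability of each randomized subroutine exponentially small in any prescribed polynomial of the input size. We therefore ignore these errors.

### 2.1 A Fractional Base

We use the lexicographically optimal base of Fujishige [13], which can be computed in polynomial time. Choose a nonempty set $X$ minimizing $r(X)/|X|$, let $p_e$ be this ratio for all $e\in X$, contract $X$, and repeat. The successive ratios are nondecreasing. The vector $p$ lies in the base polytope, satisfies $1/m\le p_e\le1-1/m$, and has $p(X)=r(X)$ for every set $X=\{e:p_e\le t\}$. Hence, for every base $B$ and every $t$,

$$|\{e\in B:p_e\le t\}|\le\sum_{p_e\le t}p_e,\qquad |\{e\notin B:p_e>t\}|\le\sum_{p_e>t}(1-p_e).\tag{1}$$

The second inequality follows from the first because $|B|=p(E)$.

Anari, Oveis Gharan and Vinzant [4] proved that every point $x$ of the base polytope of a matroid $N$ satisfies

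$$\sum_e x_e\ln(1/x_e)\le\ln\beta(N).\tag{2}$$

Let $E^-=\{e:p_e\le1/2\}$ and $E^+=E\setminus E^-$, and define

$$\pi_e=\min\{p_e,1-p_e\},\quad \sigma=\sum_e\pi_e,\quad h=\sum_e\pi_e\ln\frac1{\pi_e},\quad \ell(A)=\sum_{e\in A}\ln\frac1{\pi_e}.$$

Note that $\sigma\le\min\{r,m-r\}$.

**Proposition 1.** *Let $B$ be a base and $Y=B\triangle E^+$.*

*(a) For every $t$, $|\{e\in Y:\pi_e\le t\}|\le\sum_{\pi_e\le t}\pi_e$. Moreover, $\ell(Y)\le h$.*

*(b) For every $z$, at most $e^{z+\sigma}$ sets $A\subseteq E$ have $\ell(A)\le z$.*

*(c) $h\le\ln\beta\le h+\sigma$.*

*Proof.* For the first claim in (a), apply the first inequality of (1) within $E^-$ and the second within $E^+$. Integrating against $dt/t$ over $(0,1)$ gives $\ell(Y)\le h$.

Part (b) holds because $\sum_Ae^{-\ell(A)}=\prod_e(1+\pi_e)\le e^\sigma$. Together with (a), it gives the upper bound in (c).

Since $p(E^-)=r(E^-)$, the restriction of $\pi$ to $E^-$ lies in the base polytope of $M|E^-$. Its restriction to $E^+$ lies in the base polytope of the dual of $M/E^-$. Applying (2) to both gives $e^h\le\beta(M|E^-)\,\beta(M/E^-)\le\beta$. □

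### 2.2 Cheapest Triples under a Determinant Constraint

Consider three lists $\mathcal A_1,\mathcal A_2,\mathcal A_3$ of sizes $N_1,N_2,N_3\le2^{O(m)}$, and let $N$ be the smallest size. A triple $(a,b,c)\in\mathcal A_1\times\mathcal A_2\times\mathcal A_3$ has cost

$$w_{12}(a,b)+w_{13}(a,c)+w_{23}(b,c),$$

where the terms are integers of absolute value at most $m^{O(1)}W$. Each $a\in\mathcal A_i$ carries a $d\times d$ matrix $\Phi_i(a)$, with $d\le m$. Costs and matrices are computable in polynomial time. A triple is *admissible* if $\Phi_1(a)+\Phi_2(b)+\Phi_3(c)$ is nonsingular.

**Proposition 2.** *A randomized algorithm finds a cheapest admissible triple, or reports that there is none,*

*(i) in time $O^*(W\,9^dN_1N_2N_3/N^\gamma)$, for any fixed $0<\gamma<3-\omega$;*

*(ii) in time $O^*(9^dN_1N_2N_3/N^\gamma)$, for an absolute constant $\gamma\in(0,1)$.*

*Proof.* Cut the lists into pieces of size $N$, repeating entries if needed. This gives $O(N_1N_2N_3/N^3)$ instances with three lists of size $N$.

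It suffices to decide whether some admissible triple has cost exactly $t$. To see this, shift the costs to be nonnegative, and let $\mu_i$ be the optimum when each term $w$ is replaced by $\lfloor w/2^i\rfloor$. Then $2\mu_{i+1}\le\mu_i\le2\mu_{i+1}+3$, so four tests per bit determine $\mu_0$. Repeatedly halving the lists then locates an optimal triple.

Draw independent uniform values $z_i(a)\in\{0,1\}$ and consider

$$\sum_{(a,b,c)\text{ of cost }t}z_1(a)z_2(b)z_3(c)\det\big(\Phi_1(a)+\Phi_2(b)+\Phi_3(c)\big).\tag{3}$$

If no admissible triple has cost $t$, this is zero. Otherwise it is a nonzero trilinear form in $z_1,z_2,z_3$, and its value is nonzero with probability at least $1/8$.

By multilinearity and Laplace expansion, the determinant equals $\sum\pm\prod_{i=1}^3\det\Phi_i[R_i,C_i]$. The sum runs over ordered partitions $(R_1,R_2,R_3)$ of the rows and $(C_1,C_2,C_3)$ of the columns with $|R_i|=|C_i|$. Thus (3) is a sum of at most $9^d$ expressions of the form

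$$\sum_{(a,b,c)\text{ of cost }t}f_1(a)f_2(b)f_3(c).\tag{4}$$

For (i), form the three $N\times N$ matrices with entries $f_1(a)y^{w_{12}(a,b)}$, $f_2(b)y^{w_{23}(b,c)}$ and $f_3(c)y^{w_{13}(a,c)}$, where $y$ is an indeterminate. Then (4) is the coefficient of $y^t$ in the trace of their product. Fast matrix and polynomial multiplication compute it in time $O^*(WN^{3-\gamma})$. For (ii), Appendix A evaluates (4) in time $O^*(N^{3-\gamma})$. □

### 2.3 Splitting a Base into Three Parts

We first express the property of being a base by a determinant of order at most $\sigma$. Let $v_e$ be the vector representing $e$, and define

$$U^-=\operatorname{span}\{v_e:e\in E^-\},\qquad U^+=\Big\{(z_e)_{e\in E^+}:\sum_{e\in E^+}z_ev_e\in U^-\Big\}.$$

Their dimensions are $\sigma^-=r(E^-)$ and $\sigma^+=|E^+|-r+\sigma^-$, and $\sigma^-+\sigma^+=\sigma$.

Take $e_1,\dots,e_s\in E^-$ and $f_1,\dots,f_l\in E^+$, where

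$$s\le\sigma^-,\qquad s+\sigma^+=l+\sigma^-.\tag{5}$$

Consider the linear map

$$(y_1,\dots,y_s,z)\ \longmapsto\ \Big(\sum_iy_iv_{e_i}+\sum_{e\in E^+}z_ev_e,\ z_{f_1},\dots,z_{f_l}\Big),\qquad z\in U^+,\tag{6}$$

whose first component lies in $U^-$. By (5), its matrix is square, of order at most $\sigma$. If an element is repeated, the matrix has two equal rows or columns. Otherwise its kernel is the space of linear dependencies among the $r$ elements of $E^+\triangle\{e_1,\dots,e_s,f_1,\dots,f_l\}$. So (6) is nonsingular exactly when the elements are distinct and this set is a base. Every base arises in this way.

**Algorithm 1:**

1. List the family $\mathcal A$ of all sets $A\subseteq E$ with $\ell(A)\le h/3+\ln m$.
2. For each choice of the six numbers $|A_i\cap E^-|$ and $|A_i\cap E^+|$, $i=1,2,3$, whose totals satisfy (5), apply Proposition 2 to the corresponding three sublists of $\mathcal A$. A triple $(A_1,A_2,A_3)$ is admissible if its elements make (6) nonsingular.
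3. Return the cheapest base $E^+\triangle(A_1\cup A_2\cup A_3)$ found.

**Proposition 3.** *Algorithm 1 solves QMBP in time $O^*(e^{(1-\gamma/3)h}\,200^\sigma)$ with version (ii) of Proposition 2. With version (i), the time is multiplied by $W$.*

*Proof.* For a base $B$, the set $B\triangle E^+$ has $\ell$-value at most $h$, and each element contributes at most $\ln m$. It therefore splits into three members of $\mathcal A$.

Once the six cardinalities are fixed, each $A_i$ fills prescribed rows and columns of the matrix of (6). Their intersections are zero, and the remaining block is constant. So the matrix has the form $\Phi_1(A_1)+\Phi_2(A_2)+\Phi_3(A_3)$. For an admissible triple, the incidence vector of the base is a constant vector plus one vector for each $A_i$. Hence its cost is a sum of pairwise terms.

The family $\mathcal A$ is closed under taking subsets, so it can be listed with polynomial work per member. It has at most $me^{h/3+\sigma}$ members by Proposition 1(b). Pad all lists to this size and use $9e^3<200$. □

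Theorem 2 follows, since $e^h\le\beta$ and $\sigma\le r$.

## 3 Algorithms Based on Random Neighborhoods

Algorithm 1 gives no saving when $h=O(\sigma)$, as happens for graphs of bounded degree. We now treat this case. From here on, $\gamma$ is the constant of Proposition 2(ii).

### 3.1 Sampling Cells

A *cell* is a set of bases with a short description. Cells with different descriptions are regarded as different. A *cell rule* is a randomized polynomial-time procedure that maps a base to a cell containing it. We require symmetry: each cell $\mathcal K$ is produced with the same probability $P(\mathcal K)$ from every base in $\mathcal K$. A rule comes with a *search*, which takes a cell and returns a base.

Given $\Gamma>0$, call a cell *good* if $|\mathcal K|\ge\Gamma$ and its search returns an optimal base of $M$ in time $O^*(|\mathcal K|/\Gamma)$. Let $0<\xi\le1$.

By [3], a base of any matroid can be sampled within total variation distance $\delta$ of uniform in time polynomial in $m$ and $\log(1/\delta)$. Also, $\beta$ can be approximated within any constant factor in randomized polynomial time. We take $\delta=2^{-m-1}$, so each base is drawn with probability at least $1/(2\beta)$.

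**Algorithm 2:**

1. Compute $\tilde\beta$ with $\beta\le\tilde\beta\le2\beta$.
2. For each integer $i\ge0$ with $\Gamma/2<2^i\le\tilde\beta$, make $\lceil4(m+1)\tilde\beta/(\xi2^i)\rceil$ trials. In each trial, draw a base, apply the cell rule, and run the search with time limit $O^*(2^{i+1}/\Gamma)$.
3. Return the cheapest base found.

**Proposition 4.** *Algorithm 2 runs in time $O^*(1+\beta/(\xi\Gamma))$. It solves QMBP if, from some base $B_0$, the rule produces a good cell with probability at least $\xi$.*

*Proof.* Each value of $i$ costs $O^*(\beta/(\xi\Gamma))$, which gives the time bound.

The values $P(\mathcal K)$ of the good cells containing $B_0$ sum to at least $\xi$. For some $i\le m$, those with $2^i\le|\mathcal K|<2^{i+1}$ account for at least $\xi/(m+1)$, and Step 2 uses this $i$. By symmetry, a trial produces $\mathcal K$ with probability at least $P(\mathcal K)|\mathcal K|/(2\beta)$. So each trial at this level succeeds with probability at least $\xi2^i/(2\beta(m+1))$. All of them fail with probability at most $e^{-2}$. □

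### 3.2 Two Cell Rules

Call $M$ *$\alpha$-flexible* if for every base $B$ there is a base $B'$ with $|B'\setminus B|\ge\alpha m$. In that case $\beta\ge2^{\alpha m}$. Indeed, for each $X\subseteq B\setminus B'$, the set $(B\cap B')\cup X$ extends to a different base using elements of $B'$.

Fix $\alpha\in(0,1)$, and let $M$ be $\alpha$-flexible. Choose an integer $L\ge2$ and then $\theta>0$, depending only on $\alpha$, such that

$$\frac\alpha2\Big(\frac{\alpha L}2\Big)^{\gamma/3}\ge400,\qquad(L+1)\theta\le\frac\alpha4,\qquad2H_2(\theta)+9\theta\le\frac{\gamma\alpha}{72L}.\tag{7}$$

Here $H_2$ is the binary entropy function. Let $j=\lfloor\theta m\rfloor$.

#### 3.2.1 First Approach - Restrictions

Given a base $B$, choose a uniformly random set $S\subseteq E\setminus B$ of size $j$. The cell $\mathcal K$ is described by the set $B\cup S$ and consists of all bases contained in it. The rule is symmetric, with $P(\mathcal K)=\binom{m-r}{j}^{-1}$.

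The search applies Algorithm 1 to $M|(B\cup S)$. This matroid has $\sigma\le j$, so the search finds the cheapest base of $\mathcal K$ in time

$$O^*\big(|\mathcal K|^{1-\gamma/3}\,200^j\big).\tag{8}$$

#### 3.2.2 Second Approach - Parallel Classes

Given a base $B$, put each of its elements into $S$ independently with probability $1/L$, and let $I=B\setminus S$. For $b\in S$, let $P_b$ be the parallel class of $b$ in $M/I$. It consists of $b$ and the elements $e\notin B$ with $C(e,B)\cap S=\{b\}$. The cell is

$$\mathcal K=\big\{I\cup\{y_b:b\in S\}\ :\ y_b\in P_b\text{ for all }b\in S\big\},$$

and it is described by $I$ and the collection of classes. All its members are bases. The rule is symmetric, with $P(\mathcal K)=L^{-|S|}(1-1/L)^{|I|}$.

The search also looks slightly outside the cell. It considers all pairs $T^-\subseteq I$ and $T^+\subseteq E\setminus I$ with $|T^-|=|T^+|\le j$. For each pair, it finds the cheapest base of the form $(Y\setminus T^-)\cup T^+$ with $Y\in\mathcal K$, as follows.

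Write $v_e(i)$ for the coordinate of $v_e$ at $i\in B$ in the basis $B$. In the basis $Y=I\cup\{y_b:b\in S\}$, the coordinate of $v_f$ at $i\in I$ is

$$v_f(i)-\sum_{b\in S}\frac{v_f(b)\,v_{y_b}(i)}{v_{y_b}(b)}.\tag{9}$$

The set $(Y\setminus T^-)\cup T^+$ is a base exactly when the matrix (9), with rows $i\in T^-$ and columns $f\in T^+$, is nonsingular. This matrix has order at most $j$ and is additive in the choices $y_b$.

Split the classes into three groups, dividing those of size at least two as evenly as possible. Let $\mathcal A_i$ list all choices within group $i$. Then Proposition 2 applies, with $N_1N_2N_3=|\mathcal K|$. If at least $\nu$ classes have size at least two, then $N\ge2^{\nu/3-1}$. There are at most $2^{2H_2(\theta)m}$ pairs $(T^-,T^+)$, so the whole search takes time

$$O^*\big(|\mathcal K|\;2^{2H_2(\theta)m}\,9^j\,2^{-\gamma\nu/3}\big).\tag{10}$$

### 3.3 One of the Two Approaches Succeeds

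**Proposition 5.** *QMBP on an $\alpha$-flexible linear matroid can be solved in randomized time $O^*(\beta\,2^{-\theta m})$.*

*Proof.* Let $\nu=\alpha m/(24L)$. Run Algorithm 2 once with each rule, using the parameters

$$\xi_1=\tfrac12(\alpha/2)^j,\qquad\Gamma_1=\tfrac12(\alpha L/2)^{\gamma j/3}\,200^{-j},$$

$$\xi_2=\frac{\alpha}{24L}\,e^{-3j},\qquad\Gamma_2=2^{\gamma\nu/3-2H_2(\theta)m}\,9^{-j}.$$

By (7) and $9e^3<2^8$, both $\xi_1\Gamma_1$ and $\xi_2\Gamma_2$ are $\Omega(2^{\theta m})$. Since $\beta\ge2^{\alpha m}\ge2^{\theta m}$, this gives the time bound. It remains to verify the hypothesis of Proposition 4 for one of the rules.

Fix an optimal base $B^*$. The following process is used only in the analysis. A *state* is a pair $(B,X)$, where $B$ is a base and $X$ is a set of frozen elements. The initial state is $(B^*,\emptyset)$. An element $e\notin B\cup X$ is *long* if

$$|C(e,B)\setminus(X\cup\{e\})|\ge L.$$

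In one step, we choose a long element $e$ and let $F$ consist of the first $L$ elements of $C(e,B)\setminus(X\cup\{e\})$, in a fixed order. We then choose $f\in F$ and move to the state

$$(B+e-f,\ X\cup F\cup\{e\}).$$

After $i$ steps, $B\triangle B^*\subseteq X$, $|B\setminus B^*|=i$ and $|X|=(L+1)i$. In particular, long elements lie outside $B^*$.

*Case 1: every state reachable in fewer than $j$ steps has at least $\alpha m/2$ long elements.*

Draw $e_1,\dots,e_j$ uniformly without replacement from $E\setminus B^*$. Independently, draw uniform indices $u_1,\dots,u_j\in\{1,\dots,L\}$. At step $i$, try to use $e_i$ and the $u_i$-th element of $F$, and fail if $e_i$ is not long. Elements used earlier are frozen, so every long element is still available to be drawn. Each step therefore succeeds with conditional probability at least $\alpha/2$, and all steps succeed with probability at least $2\xi_1$.

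It follows that, with probability at least $\xi_1$ over $e_1,\dots,e_j$, at least $\xi_1L^j$ index sequences succeed. These sequences end in distinct bases. Indeed, at the first step where two of them differ, they remove different elements of the same set $F$, which stays frozen afterwards.

All these bases lie in $B^*\cup\{e_1,\dots,e_j\}$. So, with probability at least $\xi_1$, the first rule maps $B^*$ to a cell of size at least $\frac12(\alpha L/2)^j$. This cell contains $B^*$, and by (8) it is good for $\Gamma_1$.

*Case 2: some state $(B_0,X)$, reached in fewer than $j$ steps, has fewer than $\alpha m/2$ long elements.*

By flexibility, there is a base $B'$ with $|B'\setminus B_0|\ge\alpha m$. By Brualdi's exchange theorem [7], there is a bijection $\varphi:B'\setminus B_0\to B_0\setminus B'$ with $\varphi(e)\in C(e,B_0)$ for all $e$. Discard each pair $(e,\varphi(e))$ that meets $X$ or in which $e$ is long. Since $|X|\le(L+1)j\le\alpha m/4$, at least $\alpha m/4$ pairs remain.

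Apply the second rule to $B_0$. The event $S\cap X=\emptyset$ has probability at least $(1-1/L)^{(L+1)j}\ge e^{-3j}$. Condition on it. Each remaining pair satisfies $C(e,B_0)\cap S=\{\varphi(e)\}$ with probability at least

$$\frac1L\Big(1-\frac1L\Big)^{L-1}\ge\frac1{3L},$$

and then $|P_{\varphi(e)}|\ge2$. The number of classes of size at least two thus has mean at least $2\nu$. As it never exceeds $m$, it is at least $\nu$ with probability at least $\nu/m$. So both events occur together with probability at least $\xi_2$.

When they do, take $T^-=B_0\setminus B^*$ and $T^+=B^*\setminus B_0$. Then $T^-\subseteq B_0\cap X\subseteq I$ and $|T^-|=|T^+|<j$. The search therefore considers $B^*=(B_0\setminus T^-)\cup T^+$ and returns an optimal base. Since $|\mathcal K|\ge2^\nu\ge\Gamma_2$, the bound (10) shows that the cell is good for $\Gamma_2$. □

### 3.4 Proof of Theorem 1

Remove loops and coloops, and assume that some element remains. Compute $\pi$, $\sigma$ and $h$, and put $C=6\ln(200)/\gamma$.

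If $h\ge C\sigma$, Algorithm 1 takes time $O^*(e^{(1-\gamma/6)h})$, which is $O^*(\beta^{1-\gamma/6})$.

Suppose now that $h<C\sigma$. Proposition 1(c) gives $\ln\beta\le(C+1)\sigma$. Let $t=e^{-8C}$, $D=\{e:\pi_e\le t\}$ and $R=E\setminus D$. Then

$$|R|\le\sigma/t,\qquad\sum_{e\in D}\pi_e\le\frac h{\ln(1/t)}\le\frac\sigma8.$$

By Proposition 1(a), any two bases differ in at most $\sigma/4$ elements of $D$.

Group the bases according to their intersection with $D$. Each group corresponds to the bases of a minor on $R$. Backtracking lists these minors with polynomial work for each. We claim that they are all $(t/4)$-flexible.

Let $B$ be a base of $M$. A random base $B'$ with mean incidence vector $p$ satisfies

$$\mathbb E\,|B\triangle B'|=\sum_{e\in B}(1-p_e)+\sum_{e\notin B}p_e\ge\sigma.$$

Fix $B'$ with $|B\triangle B'|\ge\sigma$. While $B$ and $B'$ disagree on some $e\in D$, change $B'$ by a base exchange involving $e$ and another element of $B\triangle B'$. Each exchange removes two disagreements and creates none. After at most $\sigma/4$ exchanges, $B'$ lies in the group of $B$ and $|B\triangle B'|\ge\sigma/2$. Thus $|B'\setminus B|\ge\sigma/4\ge(t/4)|R|$, which proves the claim. It also shows that $|R|\ge\sigma/2$.

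Apply Proposition 5 with $\alpha=t/4$ to each minor. Their numbers of bases sum to $\beta$, so the total time is $O^*(\beta\,2^{-\theta\sigma/2})$. The theorem follows with

$$\varepsilon=\min\Big\{\frac\gamma6,\ \frac{\theta\ln2}{2(C+1)}\Big\}.\qquad\square$$

## 4 Reductions and Lower Bounds

### 4.1 Reduction to Minimum-Weight Clique

For graphs, a tree can be cut into $k$ subgraphs, drawn from a short list, so that feasibility is checked one pair at a time. We use the tour of a spanning tree studied by Bernardi [6].

Delete loops and contract bridges. A *dart* is a pair $(v,e)$ with $e$ incident to $v$. Fix a cyclic order of the darts at each vertex. For $T\subseteq E$, define the successor of a dart $(v,e)$, where $e=\{v,w\}$, to be the dart after $(w,e)$ if $e\in T$, and the dart after $(v,e)$ otherwise. This is a permutation of the $2m$ darts.

For $T=\emptyset$ there is one cycle per vertex, and adding an edge between two components merges their cycles. So a spanning tree gives a single cycle, its *tour*. Conversely, a single cycle forces $(V,T)$ to be connected.

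*Proof of Theorem 3.* Let $p$ be the fractional base of Section 2.1. A *segment* consists of a starting dart and a string of at most $2m$ bits. Each bit says whether the current edge is in $T$, and so determines the next dart. Reading 1 at edge $e$ has length $\ln(1/p_e)$, and reading 0 has length $\ln(1/(1-p_e))$. Both are at most $\ln m$.

The tour of a tree reads each edge twice. Integrating (1) as in Proposition 1, we see that its length is at most

$$H=2\sum_e\Big(p_e\ln\frac1{p_e}+(1-p_e)\ln\frac1{1-p_e}\Big).$$

By (2), applied to the graphic matroid and its dual, $H\le4\ln\tau(G)$. Starting from a fixed dart $o$, every tour therefore splits into $k$ segments, possibly empty, of length at most $\Lambda=H/k+\ln m$.

For a fixed starting dart and number of bits, the values $e^{-\text{length}}$ sum to 1. Hence there are $O(m^2e^\Lambda)=O(m^3\tau(G)^{4/k})$ segments of length at most $\Lambda$, and depth-first search lists them. Keep those that read no dart twice and never give an edge two different bits.

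A vertex of the clique instance is such a segment together with two counters in $\{0,\dots,2m\}$. They record the numbers of darts and of ones read before it. In part 1, the segment must start at $o$ with both counters zero. In part $k$, it must end at $o$ and bring the counters to $2m$ and $2(n-1)$. Two vertices in different parts are *compatible* if:

- they read disjoint sets of darts and agree on every edge that both read;
- when their parts are consecutive, the later one starts at the dart and counter values where the earlier one ends.

Pairwise compatible vertices describe a single cycle through all darts, for a set $T$ of $n-1$ edges. So $T$ is a spanning tree, and every spanning tree arises in this way.

Designate one dart of each edge, and let $T_i$ contain the edges whose designated dart is read as 1 in segment $i$. These sets partition $T$, so $q(T)$ is a sum of terms that each involve at most two segments. Use these terms as edge weights. Give incompatible pairs a sufficiently large weight of order $m^2W$. □

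**Corollary 1.** *The following statements are equivalent.*

*(a) For every $\eta>0$, QMSTP can be solved on all graphs, with parallel edges allowed, in time $O^*(\tau(G)^\eta)$.*

*(b) For every $\eta>0$ and all sufficiently large $k$, minimum-weight $k$-clique with parts of size $N$ can be solved in time $N^{\eta k}$, up to a factor polynomial in the bit length of the weights.*

*Proof.* By Theorem 3, (b) gives time $O^*(\tau(G)^{4\eta}+\tau(G)^{8/k})$, which implies (a). Conversely, a clique instance is a QMSTP instance on a path of $k$ bundles of $N$ parallel edges. This graph has $N^k$ spanning trees. Under (a), it is solved in time $N^{\eta k+O_\eta(1)}$, which is at most $N^{2\eta k}$ for large $k$. □

### 4.2 Matroids Given by an Oracle

The following hiding argument is standard. A similar one is used in [10] for exact-weight bases.

**Proposition 6.** *Any randomized algorithm that solves QMBP through an independence oracle needs $\Omega(\beta/m^2)$ queries on some instances with $\beta=2^{m-O(\log m)}$ and $W=O(m^4)$.*

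*Proof.* Let $E=\{1,\dots,m\}$ with $m=2r$. For some $s$, the family $\mathcal H$ of $r$-sets with element sum $s$ has at least $\binom mr/m^2$ members. No two members differ by a single exchange. Hence, for any $B^*\in\mathcal H$, the $r$-sets outside $\mathcal H\setminus\{B^*\}$ are the bases of a sparse paving matroid. At least half of all $r$-sets are bases.

With $q_{ij}=(ri-s)(rj-s)$, the cost of a base $B$ is $r^2(\sum_{i\in B}i-s)^2$. So $B^*$ is the unique optimum. Answers to queries outside $\mathcal H$ do not depend on $B^*$, and a query in $\mathcal H$ only tests equality with $B^*$. For uniformly random $B^*$, this forces $\Omega(|\mathcal H|)$ queries. □

## 5 Conclusion

We have shown that a quadratic function can be minimized over the spanning trees of any graph, or the bases of any linear matroid, with a fixed power saving over enumeration. The algorithm assembles solutions from three partial ones. When the whole instance is too sparse for that to pay, it does so inside random neighborhoods.

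The result is theoretical. The constant $\varepsilon$ is very small, the memory requirement is exponential, and the output carries no certificate of optimality. We do not know whether the factor $200^r$ in Theorem 2 can be removed while keeping the exponent $\omega/3$, or whether Theorem 1 has a deterministic version.

## A Proof of Proposition 2(ii)

We use the case $k=3$ of [2, Corollary 39]. For each fixed $\kappa$ there is $\varepsilon_0>0$ with the following property. Given a complete tripartite graph with parts of size $g$ and integer weights of absolute value at most $g^\kappa$, one can decide in time $O(g^{3-\varepsilon_0})$ whether it has a triangle of weight zero.

We must evaluate (4) for lists of size $N$. The argument adapts the counting-to-decision reduction of Chan, Vassilevska Williams and Xu [8], which combines ideas of Fredman [17] and Matoušek [15].

*Reducing the costs.* If $N$ is bounded, or smaller than the bit length of the costs, direct summation takes polynomial time. Otherwise, choose a random prime $P\le N^6$. Each of the at most $N^3$ nonzero differences between $t$ and the cost of a triple has $O(N)$ prime divisors. So, with probability $1-O(1/N)$, a triple has cost $t$ exactly when its cost is congruent to $t$ modulo $P$. After the terms are replaced by their residues, the congruence splits into three disjoint exact conditions. We may thus assume that the terms lie in $[0,N^6)$ and that $0\le t<3N^6$.

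Say that $c$ *completes* $(a,b)$ if $(a,b,c)$ has cost $t$. Sample $\lceil10N^{0.08}\ln N\rceil$ elements of $\mathcal A_3$. Assign each pair $(a,b)$ to the first sampled element that completes it, if there is one.

*Assigned pairs.* If $(a,b)$ is assigned to $c_0$, then $c$ completes it exactly when $u(a,c)=v(b,c)$, where

$$u(a,c)=w_{13}(a,c)-w_{13}(a,c_0),\qquad v(b,c)=w_{23}(b,c_0)-w_{23}(b,c).$$

For each sampled $c_0$, we compute $\sum_{c:\,u(a,c)=v(b,c)}f_3(c)$ for all pairs $(a,b)$.

Call a value *frequent for $c$* if it equals $u(a,c)$ for at least $N^{0.9}$ elements $a$. There are at most $N^{1.1}$ pairs consisting of an element $c$ and a value frequent for it. Their contribution is the product of an $N\times N^{1.1}$ matrix and an $N^{1.1}\times N$ matrix, which takes time $O(N^{2.91})$ by [20]. For each $(b,c)$ with $v(b,c)$ not frequent, we visit the fewer than $N^{0.9}$ matching elements $a$ directly. Over all sampled $c_0$, this gives the contribution of the assigned pairs to (4) in time $O^*(N^{2.99})$.

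*Unassigned pairs.* With probability at least $1-N^{-8}$, every unassigned pair has at most $N^{0.92}$ completions. Then at most $N^{2.92}$ triples remain to be counted.

Give each assigned pair the prohibitive cost $3N^6$, and subtract $t$ from all values of $w_{12}$. Cut the lists into blocks of size $g=\lceil N^{0.02}\rceil$. For large $N$, all weights have absolute value at most $g^{301}$. Test each triple of blocks for a zero-weight triangle, in total time $O(N^3g^{-\varepsilon_0})$. At most $N^{2.92}$ tests are positive. Summing directly over those triples of blocks takes time $O^*(N^{2.98})$.

A run that exceeds these time bounds is aborted, and a majority vote over repeated runs reduces the error. Hence (4) is evaluated in time $O^*(N^{3-\gamma})$, with $\gamma=\min\{0.01,\,0.02\,\varepsilon_0\}$. □
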